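# The volume of the ε-enlargement of a maximal monotone operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

How large is the ε-enlargement $T^\varepsilon$ of a maximal monotone operator $T$ on $\mathbb R^N$? For convex bodies $A,B$ and every $\varepsilon>0$, we show that the part of its graph lying in $A\times B$ has volume at most $\omega_N(4\varepsilon)^{N/2}\sqrt{|A||B|}$, where $\omega_N$ is the volume of the unit ball. This follows from an isodiametric inequality for almost monotone subsets of $A\times B$. We compute the limit of $\varepsilon^{-N/2}$ times this volume as $\varepsilon\downarrow0$. The bound is attained in the limit exactly when $T$ agrees almost everywhere on $A$ with the Brenier map from $A$ to $B$. Convexity cannot be dropped: for general Borel sets the bound fails in high dimension by an exponential factor, even when $T$ is a subdifferential.

**Keywords:** maximal monotone operators, enlargements, isodiametric inequality, affine surface area, optimal transport.

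**AMS Subject Classification:** Primary: 47H05; Secondary: 52A40, 49Q22.

## 1 Introduction and motivation

The ε-subdifferential $\partial_\varepsilon f$ of a convex function is obtained by allowing an error ε in the subgradient inequality. Allowing the same error in the monotonicity inequality leads to the following notion, due to [BIS97].

**Definition 1.1** *Let $T$ be maximal monotone on $\mathbb R^N$, with graph $G(T)$, and let $\varepsilon\ge0$. The ε-enlargement of $T$ is*

$$T^\varepsilon(x):=\{v:\ \langle x-y,v-u\rangle\ge-\varepsilon\ \text{ for all }(y,u)\in G(T)\}.\qquad\square$$

Burachik, Sagastizábal and Svaiter [BSS99] estimate the size of $T^\varepsilon$ through norms. They show, for instance, that $G(T^\varepsilon)$ lies within distance $\sqrt{2\varepsilon}$ of $G(T)$. Definition 1.1, however, involves no norm. It is invariant under all changes of variables $(x,v)\mapsto(Mx,M^{-\top}v)$, which distort distances but preserve the Lebesgue measure $|\cdot|$. It is therefore natural to ask for the *volume* of the enlargement,

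$$|G(T^\varepsilon)\cap(A\times B)|=\int_A|T^\varepsilon(x)\cap B|\,dx .$$

This quantity also measures how many ε-solutions the inclusion $v\in T(x)$ has in $A$, on average over right-hand sides $v\in B$.

Our first result is that, for convex bodies $A,B$ and every $\varepsilon>0$,

$$|G(T^\varepsilon)\cap(A\times B)|\le\omega_N(4\varepsilon)^{N/2}\sqrt{|A||B|}.\tag{1}$$

We use only one property of $T^\varepsilon$. Call a set $E\subset\mathbb R^N\times\mathbb R^N$ *δ-monotone* if $\langle x-x',v-v'\rangle\ge-\delta$ for all $(x,v),(x',v')\in E$. As a consequence of the transportation formula, $G(T^\varepsilon)$ is $4\varepsilon$-monotone [BSS99, Corollary 2.4]. We prove that every measurable δ-monotone subset $E$ of $A\times B$ satisfies

$$|E|\le\omega_N\,\delta^{N/2}\sqrt{|A||B|}.\tag{2}$$

Our second group of results concerns the sharpness of (1). The constant is optimal for *each* pair of convex bodies, and we identify the operators that attain it as $\varepsilon\downarrow0$. Without convexity of $A$ and $B$, inequality (1) fails for large $N$ by a factor exponential in $N$.

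The closest estimates we know come from regularized optimal transport, where sets of small duality gap are sliced in Minty's coordinates; see [CPT23], [MS23] and [Yan26, §2]. These coordinates are

$$p=x+v,\quad a=x-v,\qquad 4\langle x,v\rangle=\|p\|^2-\|a\|^2,\qquad dx\,dv=2^{-N}dp\,da.\tag{3}$$

For fixed $p$, the slice of a δ-monotone set has diameter at most $2\sqrt\delta$. The classical isodiametric inequality then gives

$$|E|\le\omega_N\,\delta^{N/2}\,\big|\tfrac12(A+B)\big| .\tag{4}$$

By the Brunn–Minkowski inequality, (4) is weaker than (2). Even after a change of variables as above, the two can agree only if $B$ is an affine image of $A$.

For $\partial_\varepsilon f$, whose graph is $2\varepsilon$-monotone, the dynamic formulation of entropic transport yields (2) up to a factor of order $\sqrt N$, for arbitrary bounded measurable sets (see §3.2). That argument uses the potential $f$, and our counterexample shows that its conclusion is false for $T^\varepsilon$.

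The quantity $\sqrt{|A||B|}$ appears in the theorem of Kim, McCann and Warren [KMW10], according to which optimal maps maximize an $N$-dimensional pseudo-Riemannian area. We show that this area governs the limit $\varepsilon\downarrow0$. Thus (1) extends their bound, for the quadratic cost and uniform measures on convex bodies, from graphs to tubes of any thickness. Such areas have also been used recently for inequalities of Blaschke–Santaló type [CLXX26].

The idea behind (2) is that a δ-monotone set of largest volume should resemble a body of constant width. Its boundary points come in antipodal pairs $z,z'$. Maximality forces the antipodal map to preserve the boundary measure that gives the derivative of the volume in δ. The section $\{x=\text{const}\}$ at $z$ and the section $\{v=\text{const}\}$ at $z'$ are convex, and the product of their curvatures is bounded below. The affine isoperimetric inequality bounds the same curvatures from above, on average. Comparing the two bounds gives a differential inequality for the largest volume.

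We carry out this plan in Section 2, using a relaxed problem that needs no smoothness of the boundary. In §3.1 we study the limit $\varepsilon\downarrow0$, and in §3.2 we construct the counterexample. Section 4 contains final remarks.

## 2 An isodiametric inequality

The following notation is used throughout.

– A *convex body* is a compact convex set with nonempty interior.

– For $z=(x,v)$ we write $q(z):=\langle x,v\rangle$.

– The domain and range of $T$ are $D(T)$ and $R(T)$.

– We set $\theta:=1/(N+1)$ and $c_N:=N\omega_N^{2\theta}$.

We rely on two classical results. By Alexandrov's theorem, a convex function has a second-order Taylor expansion at almost every interior point of its domain. By the affine isoperimetric inequality, every convex body $C\subset\mathbb R^N$ satisfies

$$\int_{\partial C}\kappa^{\theta}\,d\mathcal H^{N-1}\le c_N|C|^{1-2\theta};\tag{5}$$

see [Sch14, §10.5]. Here κ is the generalized Gauss curvature. It is defined wherever $\partial C$, written as a graph over its tangent hyperplane, has a second-order expansion. For $N=1$ we put $\kappa=1$, and (5) reads $2\le2$.

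In this section $A,B$ are fixed convex bodies, $K:=A\times B$, and $Q:=\max_{z,z'\in K}|q(z-z')|$.

### 2.1 A relaxed problem

Call a bounded Borel function $h:K\to\mathbb R$ *admissible* if

$$h(z)+h(z')+q(z-z')\ge0\quad\text{for all }z,z'\in K.\tag{6}$$

Taking $z=z'$ shows that $h\ge0$. Each sublevel set $\{h\le t\}$ is $2t$-monotone.

Fix $k>1$ and a nonincreasing $C^1$ function ρ that equals $1$ on $(-\infty,1]$ and $0$ on $[k,\infty)$. Then $w:=-\rho'$ is nonnegative, vanishes outside $[1,k]$, and has integral $1$. For $t>0$ define

$$V(t):=\sup\Big\{\int_K\rho\big(h(z)/t\big)\,dz:\ h\text{ admissible}\Big\}.\tag{7}$$

**Lemma 2.1** *The following hold.*

*(i) Every measurable $2t$-monotone set $E\subset K$ satisfies $|E|\le V(t)$.*

*(ii) $0<V(t)\le V(\lambda t)\le\lambda^NV(t)$ for $\lambda\ge1$. In particular, $V$ is locally Lipschitz on $(0,\infty)$.*

*(iii) $V(t)\to0$ as $t\downarrow0$.*

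**Proof.** For (i), replace $E$ by its closure. The function equal to $t$ on $E$ and to $Q$ elsewhere is admissible.

Small balls are $2t$-monotone, so $V(t)>0$. Since admissible functions are nonnegative, $V$ is nondecreasing. For the last inequality in (ii), translate so that $0\in A$. Given an admissible $h$, put $g(x,v):=h(\lambda x,v)/\lambda$ on $(\lambda^{-1}A)\times B$ and $g:=Q$ on the rest of $K$. Then $g$ is admissible and

$$\int_K\rho(g/t)\ge\lambda^{-N}\int_K\rho\big(h/(\lambda t)\big).$$

Finally, (4) applied to $\{h\le kt\}$ gives $V(t)=O(t^{N/2})$. □

The next lemma produces the antipodal map. Its proof combines Asplund's averaging [Asp67] with the first variation used by Gangbo [Gan94]. Self-dual functions of this kind occur in [Sva03], and their connection with measure-preserving involutions occurs in [GM13].

**Lemma 2.2** *For each $t>0$, the supremum in (7) is attained at a Lipschitz function $h$ with the following properties.*

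*(i) The function $h+q$ is convex on $K$.*

*(ii) For almost every $z=(x,v)\in K$, the point $\iota(z):=(x+\nabla_vh(z),\,v+\nabla_xh(z))$ lies in $K$, and (6) is an equality for $z'=\iota(z)$.*

*(iii) The map ι preserves the measure $d\mu:=w(h(z)/t)\,dz$ on $K$.*

**Proof.** For a bounded Borel function $g$ on $K$, set

$$g^c(z):=\sup_{z'\in K}\{-q(z-z')-g(z')\},\qquad \widehat g:=\tfrac12(g+g^c).$$

The function $g^c+q$ is a supremum of affine functions whose slopes are bounded in terms of $K$. It is therefore convex and Lipschitz, with a constant independent of $g$.

Adding the inequalities $g(z)+g^c(z')\ge-q(z-z')$ and $g^c(z)+g(z')\ge-q(z-z')$ shows that $\widehat g$ is always admissible. If $g$ is itself admissible, then $g^c\le g$, and so $\widehat g\le g$.

Start from an admissible $h_0$ and let $h_{j+1}:=\widehat{h_j}$. This sequence decreases to a function $h_\infty\ge0$. Interchanging two suprema shows that $h_j^c$ increases to $h_\infty^c$. Since $h_j^c=2h_{j+1}-h_j$, we obtain $h_\infty^c=h_\infty\le h_0$.

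We may thus restrict (7) to functions with $h=h^c$. These take values in $[0,Q]$, are equi-Lipschitz, and form a closed set in the uniform norm. By the Arzelà–Ascoli theorem, one of them is a maximizer. It satisfies (i).

Let $z$ be an interior point of $K$ at which $h$ is differentiable, and let $z'$ attain the supremum defining $h^c(z)$. The left side of (6) vanishes at $(z,z')$, so its gradient in $z$ vanishes too. This says that $z'=\iota(z)$. Hence (ii) holds, and the maximizing point $z'$ is unique.

To prove (iii), take $\varphi\in C(K)$ and consider the admissible functions $g_s:=\widehat{h+s\varphi}$, $s\in\mathbb R$. They satisfy $\|g_s-h\|_\infty\le|s|\,\|\varphi\|_\infty$. With $z$ as above, let $z_s$ attain the supremum defining $(h+s\varphi)^c(z)$. Then

$$-s\varphi(\iota(z))\le(h+s\varphi)^c(z)-h(z)\le-s\varphi(z_s).$$

By compactness and uniqueness, $z_s\to\iota(z)$ as $s\to0$. Consequently $(g_s-h)/s\to\frac12(\varphi-\varphi\circ\iota)$ almost everywhere. Since $h$ is a maximizer, dominated convergence gives

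$$0=\frac{d}{ds}\Big|_{s=0}\int_K\rho(g_s/t)=-\frac1{2t}\int_K(\varphi-\varphi\circ\iota)\,d\mu .\qquad\square$$

### 2.2 Curvature of the sections

Let $t,h,\iota,\mu$ be as in Lemma 2.2. By (i), $h$ has a second-order expansion almost everywhere. Since $q$ is bilinear, $h$ is also convex in $x$ and in $v$ separately.

For a positive semidefinite matrix $P$ and a vector $u$, put $\Delta(P,u):=\langle\operatorname{adj}(P)u,u\rangle$, where adj denotes the adjugate. If $u\ne0$, this is $\|u\|^2$ times the determinant of the quadratic form $P$ restricted to $u^\perp$. In particular, it is nondecreasing in $P$. Define

$$\Delta_v:=\Delta(\nabla^2_{vv}h,\nabla_vh),\qquad\Delta_x:=\Delta(\nabla^2_{xx}h,\nabla_xh).$$

We first bound these quantities from below.

**Lemma 2.3** *For μ-almost every $z$ we have $\Delta_v(z)\,\Delta_x(\iota(z))\ge4t^2$.*

**Proof.** The measure μ is concentrated on the interior points of $K$ at which $h\ge t$ and $h$ has a second-order expansion. By Lemma 2.2(iii), for μ-almost every $z$ both $z=(x,v)$ and $z'=\iota(z)=(x',v')$ are such points.

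The left side of (6) attains its minimum, zero, at $(z,z')$. The first-order conditions give

$$u:=\nabla_vh(z)=x'-x,\qquad u':=\nabla_xh(z')=v-v'.$$

Therefore

$$\langle u,u'\rangle=-q(z-z')=h(z)+h(z')\ge2t.\tag{8}$$

Put $P:=\nabla^2_{vv}h(z)$ and $P':=\nabla^2_{xx}h(z')$. Moving $v$ in a direction β and $x'$ in a direction α gives the second-order condition

$$\langle P\beta,\beta\rangle+\langle P'\alpha,\alpha\rangle\ge2\langle\alpha,\beta\rangle\quad\text{for all }\alpha,\beta\in\mathbb R^N.$$

This forces $P'$ to be positive definite, and the choice $\alpha=P'^{-1}\beta$ yields $P\ge P'^{-1}$. Hence

$$\Delta(P,u)\,\Delta(P',u')\ge\Delta(P'^{-1},u)\,\Delta(P',u')=\langle P'u,u\rangle\langle P'^{-1}u',u'\rangle\ge\langle u,u'\rangle^2,$$

by the Cauchy–Schwarz inequality. Now use (8). □

The upper bound is where the convexity of $A$ and $B$ is essential.

**Lemma 2.4** *Let $m:=|\{z\in K:h(z)\le kt\}|$. Then*

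$$\int\Delta_v^\theta\,d\mu\le c_N\,t\,|A|^{2\theta}m^{1-2\theta},\qquad\int\Delta_x^\theta\,d\mu\le c_N\,t\,|B|^{2\theta}m^{1-2\theta}.$$

**Proof.** By symmetry it suffices to prove the first inequality. For almost every $x\in A$, the function $h$ has a second-order expansion at $(x,v)$ for almost every $v\in B$. Fix such an $x$, and put $g:=h(x,\cdot)$ and $C_r:=\{v\in B:g(v)\le r\}$.

Let Σ be the set of interior points $v$ of $B$ at which the expansion exists and $\nabla g(v)\ne0$. Almost everywhere outside Σ we have $\Delta_v=0$.

If $v\in\Sigma$ and $g(v)=r$, then $C_r$ is a convex body with $v$ on its boundary. Near $v$, this boundary is a graph over $\nabla g(v)^\perp$, of height

$$\frac{\langle\nabla^2g(v)y,y\rangle}{2\|\nabla g(v)\|}+o(\|y\|^2),\qquad y\in\nabla g(v)^\perp.$$

Its curvature at $v$ is thus $\kappa=\Delta_v/\|\nabla g\|^{N+1}$, that is, $\Delta_v^\theta=\kappa^\theta\|\nabla g\|$. The coarea formula and (5) give

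$$\int_Bw(g/t)\,\Delta_v^\theta\,dv=\int_t^{kt}w(r/t)\int_{\Sigma\cap\{g=r\}}\kappa^\theta\,d\mathcal H^{N-1}\,dr\le c_N\,t\,|C_{kt}|^{1-2\theta}.$$

The integral of $|C_{kt}|$ over $x\in A$ equals $m$. Integrating in $x$ and applying Hölder's inequality completes the proof. □

### 2.3 The volume bound

**Theorem 2.5** *Let $A,B\subset\mathbb R^N$ be convex bodies and let $\delta>0$. Every measurable δ-monotone set $E\subset A\times B$ satisfies*

$$|E|\le\omega_N\,\delta^{N/2}\sqrt{|A||B|}.$$

**Proof.** Let $t$ be a point of differentiability of $V$, and take $h,\iota,\mu,m$ as above. The function $s\mapsto V(s)-\int_K\rho(h/s)$ is nonnegative and vanishes at $s=t$. Therefore

$$V'(t)=\frac1{t^2}\int h\,d\mu\le\frac kt\,\mu(K).\tag{9}$$

We apply, in turn, Lemma 2.3, the Cauchy–Schwarz inequality with the invariance of μ, and Lemma 2.4:

$$\begin{aligned}(2t)^\theta\mu(K)&\le\int\Delta_v^{\theta/2}\,(\Delta_x\circ\iota)^{\theta/2}\,d\mu\\&\le\Big(\int\Delta_v^\theta\,d\mu\int\Delta_x^\theta\,d\mu\Big)^{1/2}\le c_N\,t\,(|A||B|)^\theta m^{1-2\theta}.\end{aligned}$$

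By Lemma 2.1, $m\le V(kt)\le k^NV(t)$. Together with (9), this shows that for almost every $t>0$,

$$\big(V^{2\theta}\big)'(t)\le2\theta\,k^{N+1}c_N\,(|A||B|)^\theta\,(2t)^{-\theta}.$$

The function $V^{2\theta}$ is locally Lipschitz and tends to $0$ at $0$. Integrating, and using $1-\theta=N\theta$, we find

$$V(t)^{2\theta}\le k^{N+1}\,\omega_N^{2\theta}\,(|A||B|)^\theta\,(2t)^{N\theta}.$$

With $t=\delta/2$, Lemma 2.1(i) gives $|E|\le k^{(N+1)^2/2}\,\omega_N\delta^{N/2}\sqrt{|A||B|}$. Since $k>1$ was arbitrary, the theorem follows. □

The theorem contains the classical isodiametric inequality. If a compact set $C$ has diameter $d$, then $\{(x,v):x-v\in C\}$ is $d^2/4$-monotone by (3). Taking $A=B$ to be larger and larger balls gives $|C|\le\omega_N(d/2)^N$.

**Corollary 2.6** *Let $T$ be maximal monotone on $\mathbb R^N$, let $A,B$ be convex bodies and let $\varepsilon>0$. Then (1) holds. In particular:*

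*(i) If $R(T)\subset B$, the mean of $|T^\varepsilon(x)|$ over $x\in A$ is at most $\omega_N(4\varepsilon)^{N/2}\sqrt{|B|/|A|}$.*

*(ii) If $D(T)\subset A$, the mean of $|\{x:v\in T^\varepsilon(x)\}|$ over $v\in B$ is at most $\omega_N(4\varepsilon)^{N/2}\sqrt{|A|/|B|}$.*

**Proof.** The set $G(T^\varepsilon)$ is closed and $4\varepsilon$-monotone, so Theorem 2.5 gives (1). For (i) and (ii), use $R(T^\varepsilon)\subset\overline{R(T)}$ and $D(T^\varepsilon)\subset\overline{D(T)}$ from [BSS99, Corollary 2.2]. □

For $T=\sigma I$, the ε-solutions of $v\in T(x)$ form a ball of radius $2\sqrt{\varepsilon/\sigma}$. So, in terms of mean volume, (ii) says that every maximal monotone inclusion on $A$ is at least as well conditioned as this one, with $\sigma=(|B|/|A|)^{1/N}$.

## 3 Sharpness of the bound

### 3.1 Small enlargements

Let $T$ be maximal monotone on $\mathbb R^N$. We use the following standard facts, for which we refer to [AA99].

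– The resolvent $J:=(I+T)^{-1}$ is defined everywhere, and $F:=2J-I$ is nonexpansive (Minty's theorem). In the coordinates (3), $G(T)$ is the set $\{a=F(p)\}$.

– The set $\overline{D(T)}$ is convex and its interior lies in $D(T)$. At almost every point of $D(T)$, the operator $T$ is single-valued and differentiable (Mignot's theorem).

– In the interior of $D(T)$, the distributional derivative of $T$ is a locally finite matrix measure with positive semidefinite symmetric part. Its absolutely continuous part has density $T'$.

We write $M_s$ for the symmetric part of a matrix $M$. For a linear operator with positive definite symmetric part, the sets $T^\varepsilon(x)$ are ellipsoids; see [BBY11, §4.2]. The next lemma shows that, for every $T$, almost every Minty slice has the same limiting volume as that of the linearized operator. Let $Y_\varepsilon(p)$ be the set of those $y$ for which the point with coordinates $(p,F(p)+2\sqrt\varepsilon\,y)$ lies in $G(T^\varepsilon)$.

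**Lemma 3.1** *The set $Y_\varepsilon(p)$ lies in the closed unit ball. If $F$ is differentiable at $p$, with derivative $M$, then*

$$\lim_{\varepsilon\downarrow0}|Y_\varepsilon(p)|=\omega_N\,j(p),\qquad j(p):=\sqrt{\det(I-M^\top M)}.$$

**Proof.** Put $F_\varepsilon(\xi):=\big(F(p+2\sqrt\varepsilon\,\xi)-F(p)\big)/(2\sqrt\varepsilon)$. By (3), $y\in Y_\varepsilon(p)$ if and only if

$$\|y-F_\varepsilon(\xi)\|^2\le\|\xi\|^2+1\quad\text{for all }\xi\in\mathbb R^N.\tag{10}$$

The choice $\xi=0$ gives the first assertion.

The maps $F_\varepsilon$ are nonexpansive and converge to $M$ locally uniformly. Let $d_i\le1$ be the singular values of $M$. In a corresponding orthonormal basis,

$$\Phi(y):=\sup_\xi\big\{\|y-M\xi\|^2-\|\xi\|^2\big\}=\sum_i\frac{y_i^2}{1-d_i^2},$$

where a term with $d_i=1$ is $0$ if $y_i=0$ and $+\infty$ otherwise. Thus $|\{\Phi\le1\}|=\omega_Nj(p)$. If $\Phi(y)>1$, then (10) fails for all small ε. By dominated convergence, this settles the case $\|M\|=1$.

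Suppose now that $\|M\|<1$ and $\Phi(y)<1$, so that $\|y\|<1$. Choose $r>1/(1-\|M\|)$. For small ε, the inequality in (10) holds on the ball $\|\xi\|\le r$, and $\|F_\varepsilon(\xi)\|\le\|\xi\|-1$ on its boundary. By nonexpansiveness, the latter inequality persists outside the ball, where it gives $\|y-F_\varepsilon(\xi)\|\le\|\xi\|$. Hence $y\in Y_\varepsilon(p)$.

The indicator of $Y_\varepsilon(p)$ therefore converges almost everywhere to that of $\{\Phi\le1\}$, and dominated convergence applies again. □

**Theorem 3.2** *Let $T$ be maximal monotone on $\mathbb R^N$ and let $A,B$ be convex bodies. Let $S$ be the set of points $x\in A$ at which $T$ is differentiable and $T(x)\in B$. Then*

$$\lim_{\varepsilon\downarrow0}\frac{|G(T^\varepsilon)\cap(A\times B)|}{\omega_N(4\varepsilon)^{N/2}}=\int_S\sqrt{\det T'(x)_s}\;dx.\tag{11}$$

**Proof.** Write $K=A\times B$ and $z(p):=(J(p),p-J(p))$. By (3),

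$$\varepsilon^{-N/2}|G(T^\varepsilon)\cap K|=\int_{A+B}\int_{Y_\varepsilon(p)}\mathbf 1_K\big(z(p)+\sqrt\varepsilon\,(y,-y)\big)\,dy\,dp.\tag{12}$$

Where $j(p)>0$ we have $\|F'(p)\|<1$, so both $J'(p)$ and $I-J'(p)$ are invertible. By the area formula, the preimage of a null set under $J$ or $I-J$ meets $\{j>0\}$ in a null set. Hence, for almost every $p$ with $j(p)>0$, the point $z(p)$ is not on $\partial K$ and $T$ is differentiable at $J(p)$.

Let Ω be the set of points of differentiability of $J$ with $J(p)\in S$. By Lemma 3.1 and dominated convergence, (12) tends to $\omega_N\int_\Omega j$.

For $p\in\Omega$, differentiating $p\in J(p)+T(J(p))$ gives $I=(I+T')J'$, and hence $F'=(I-T')J'$. It follows that

$$I-F'^\top F'=4J'^\top T'_sJ',\qquad j=2^N\sqrt{\det T'_s}\;|\det J'|.$$

The Lipschitz map $J$ is injective on Ω, because $T$ is single-valued on $S$, and $J(\Omega)$ is $S$ up to a null set. The substitution $x=J(p)$ gives (11). □

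The right side of (11) is the pseudo-Riemannian area of [KMW10] in the flat case, up to normalization. By the *Brenier map* from $A$ to $B$ we mean the gradient of a convex function that sends the uniform probability on $A$ to that on $B$. It exists and is unique almost everywhere [Bre91].

**Corollary 3.3** *The limit (11) equals $\sqrt{|A||B|}$ if and only if $T$ agrees almost everywhere on $A$ with the Brenier map from $A$ to $B$. In particular, the constants in (1) and (2) are optimal for every pair of convex bodies.*

**Proof.** The Brenier potential $f$ can be taken finite on $\mathbb R^N$, so that $\partial f$ is maximal monotone. It satisfies $\det\nabla^2f=|B|/|A|$ almost everywhere on $A$ [McC97]. This proves sufficiency and the last assertion.

For necessity, recall that $\det M_s\le\det M$ whenever $M_s\ge0$. If $\det M>0$, equality holds only for symmetric $M$.

The fibres of $I-J$ are the sets $v+T^{-1}(v)$, which have at most one point for almost every $v$. The area formula therefore gives, for each Borel set $Z\subset B$,

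$$\int_{S\cap T^{-1}(Z)}\det T'\,dx=\int_{\Omega\cap(I-J)^{-1}(Z)}|\det(I-J')|\,dp\le|Z|.\tag{13}$$

Consequently

$$\int_S\sqrt{\det T'_s}\le\int_S\sqrt{\det T'}\le\Big(|S|\int_S\det T'\Big)^{1/2}\le\sqrt{|A||B|}.$$

Suppose that equality holds throughout. Then $|S|=|A|$, and almost everywhere on $A$ the matrix $T'$ is symmetric with determinant $|B|/|A|$. By (13), $T$ sends the uniform probability on $A$ to that on $B$.

It remains to see that $T$ is a gradient in the interior of $A$, which now lies in $D(T)$. By Alberti's theorem [Alb93], the singular part of the derivative of a map of locally bounded variation has a density of rank one with respect to its total variation. A rank-one matrix with positive semidefinite symmetric part is symmetric. Thus the whole distributional derivative of $T$ is symmetric and positive semidefinite in the interior of $A$. So $T$ is there almost everywhere the gradient of a convex function. □

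### 3.2 The role of convexity

We first recall what entropic transport gives for the ε-subdifferential. Let ν be a probability on $\mathbb R^{2N}$ with bounded density, compact support and marginals $\nu_1,\nu_2$. Write $H(\nu)=\int\nu\log\nu$, and let $W_2$ be the quadratic Wasserstein distance. The dynamic formula in [CRLVP20, equation (4)] implies that, for all $\lambda>0$,

$$\int\|x-v\|^2d\nu-W_2^2(\nu_1,\nu_2)+\lambda\big(2H(\nu)-H(\nu_1)-H(\nu_2)+N\log(2\pi\lambda)\big)\ge0.$$

Let $A,B$ be any bounded measurable sets, and take ν uniform on $E:=G(\partial_\varepsilon f)\cap(A\times B)$. By the Fenchel–Young inequality, the first two terms add up to at most $2\varepsilon$. The choice $\lambda=2\varepsilon/N$ gives

$$|E|\le(4\pi e\varepsilon/N)^{N/2}\sqrt{|A||B|}.$$

This is (2) with $\delta=2\varepsilon$, up to a factor asymptotic to $\sqrt{\pi N}$.

For $T^\varepsilon$ the loss is at least exponential, even when $T=\partial f$. Our example is suggested by Weyl's tube formula [Wey39], in which scalar curvature gives the first correction to the volume of a tube. We take a function whose Hessian metric is that of a hyperbolic plane:

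$$f_0(x_1,x_2):=-\log\big(x_2-\tfrac12x_1^2\big)\ \text{ if }x_2>\tfrac12x_1^2,\qquad f_0:=+\infty\ \text{ otherwise}.$$

For a maximal monotone $T$, put $g_T(z):=\sup_{z'\in G(T)}\{-q(z-z')\}$. Then $g_T\ge0$ and $G(T^\varepsilon)=\{g_T\le\varepsilon\}$. We abbreviate $g_0:=g_{\partial f_0}$.

**Lemma 3.4** *There exist $\lambda>0$ and nonnegative simple Borel functions $\varphi,\psi$ on $\mathbb R^2$, with bounded supports and unit $L^2$ norms, such that*

$$\iint\varphi(x)\psi(v)\,e^{-\lambda g_0(x,v)}\,dx\,dv>\frac{4\pi}\lambda.\tag{14}$$

**Proof.** *Step 1: computing $g_0$.* Use the coordinates

$$x=(\xi,\ t+\tfrac12\xi^2),\qquad v=(s\zeta,\ -s),\qquad t,s>0.$$

Then $dx=d\xi\,dt$ and $dv=s\,d\zeta\,ds$, and $G(\partial f_0)=\{\zeta=\xi,\ st=1\}$. Put

$$r:=\sqrt{st},\qquad u:=\sqrt{s/2}\,(\xi-\zeta).$$

For the point $z'\in G(\partial f_0)$ with parameters $\xi'$ and $s'=\sigma s$, direct expansion gives

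$$-q(z-z')=r^2+1-\sigma r^2-\frac1\sigma+\frac s2\Big[(\xi-\zeta)^2-\sigma(\xi-\xi')^2-(\xi'-\zeta)^2\Big].$$

Maximizing in $\xi'$, we obtain

$$g_0=\sup_{\sigma>0}\Big\{r^2+1-\sigma r^2-\frac1\sigma+\frac{u^2}{1+\sigma}\Big\}.\tag{15}$$

Each point of the half-plane $r>0$ can be written uniquely as

$$r=R\cos\alpha,\qquad u=(1+R)\sin\alpha,\qquad R>0,\ |\alpha|<\pi/2.$$

The derivative in σ of the expression in (15) is $\sigma^{-2}\big[1-\sigma^2r^2-\sigma^2u^2/(1+\sigma)^2\big]$. The bracket is decreasing and vanishes at $\sigma=1/R$. Substituting this value gives

$$g_0=(R-1)^2+y^2,\qquad\text{where }y:=\sqrt{2R}\,\sin\alpha.$$

*Step 2: a Gaussian integral.* We have

$$dr\,du=(R+\cos^2\alpha)\,dR\,d\alpha=\sqrt2\,\chi\,dR\,dy,\qquad\chi:=\frac{R+\cos^2\alpha}{2\sqrt R\,\cos\alpha}.$$

By the arithmetic–geometric mean inequality, $\chi\ge1$, with strict inequality almost everywhere. The pair $(R,y)$ ranges over the region $y^2<2R$, which contains the open unit disc centered at $(1,0)$. Let $c>0$ be the integral of $\chi-1$ over the concentric disc of radius $1/2$. Then

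$$I(\lambda):=2\sqrt2\iint_{r>0}e^{-\lambda g_0}\,dr\,du\ \ge\ \frac{4\pi}\lambda\big(1-e^{-\lambda}\big)+4c\,e^{-\lambda/4}.$$

Fix λ so large that the right side exceeds $4\pi/\lambda$.

*Step 3: the weights.* For $L>1$, let

$$\varphi_L:=t^{-1/2}\,\mathbf 1_{\{|\xi|\le L,\ 1/L\le t\le L\}},\qquad\psi_L:=s^{-1}\,\mathbf 1_{\{|\zeta|\le L,\ 1/L\le s\le L\}}.$$

Both have squared $L^2$ norm $4L\log L$. On the product of their supports,

$$\varphi_L\psi_L\,dx\,dv=2\sqrt2\;dr\,du\;d\zeta\,\frac{ds}s.$$

Therefore

$$\frac{1}{\|\varphi_L\|_2\|\psi_L\|_2}\iint\varphi_L\psi_L\,e^{-\lambda g_0}\,dx\,dv=2\sqrt2\iint_{r>0}e^{-\lambda g_0}\,\tau_L(r,u)\,dr\,du.$$

Here $\tau_L(r,u)$ is the proportion of pairs $(\zeta,\log s)\in[-L,L]\times[-\log L,\log L]$ that satisfy

$$\big|\zeta+\sqrt{2/s}\,u\big|\le L\qquad\text{and}\qquad|2\log r-\log s|\le\log L.$$

Since $\sqrt{2/s}\le\sqrt{2L}$, we have $\tau_L\to1$ pointwise as $L\to\infty$. By Fatou's lemma and Step 2, the normalized weights satisfy (14) for large $L$. It remains to approximate them uniformly by simple functions with the same supports, and to normalize again. □

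Taking tensor powers turns these weights into sets.

**Theorem 3.5** *There exist $\gamma>1$ and $N_0$ with the following property. For each $N\ge N_0$ there are a closed proper convex function $f$ on $\mathbb R^N$, a number $\varepsilon>0$, and bounded Borel sets $A,B$ of positive measure such that $T=\partial f$ satisfies*

$$|G(T^\varepsilon)\cap(A\times B)|>\gamma^N\,\omega_N(4\varepsilon)^{N/2}\sqrt{|A||B|}.$$

**Proof.** Write the left side of (14) as $\Lambda\cdot4\pi/\lambda$ with $\Lambda>1$, and fix $\gamma\in(1,\sqrt\Lambda)$. Let ℓ bound the number of values taken by each of φ and ψ.

For $N=2n$, let $f$ be the sum of $n$ copies of $f_0$ in separate variables, and put $\varphi_N:=\varphi^{\otimes n}$ and $\psi_N:=\psi^{\otimes n}$. For $N=2n+1$, add $x_N^2/2$ to $f$ and multiply both weights by $\mathbf 1_{[0,1]}$ in the last variable. The function $g_T$ is the sum of the corresponding functions of the factors. Hence

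$$\iint\varphi_N\psi_N\,e^{-\lambda g_T}\ge c'\Lambda^n(4\pi/\lambda)^{N/2},\tag{16}$$

with $c'>0$ independent of $N$.

Decompose $\varphi_N=\sum_i\alpha_i\mathbf 1_{A_i}$ and $\psi_N=\sum_j\beta_j\mathbf 1_{B_j}$ according to their positive values, discarding null sets. Each sum has at most $(n+1)^\ell$ terms. Both weights have unit $L^2$ norm, so the Cauchy–Schwarz inequality gives

$$\sum_{i,j}\alpha_i\beta_j\sqrt{|A_i||B_j|}\le(n+1)^\ell.\tag{17}$$

Suppose that the asserted inequality fails for every pair $A_i,B_j$ and every $\varepsilon>0$. Then

$$\iint_{A_i\times B_j}e^{-\lambda g_T}=\int_0^\infty\lambda e^{-\lambda\varepsilon}\,|G(T^\varepsilon)\cap(A_i\times B_j)|\,d\varepsilon\le\gamma^N\Big(\frac{4\pi}\lambda\Big)^{N/2}\sqrt{|A_i||B_j|}.$$

Combining this with (16) and (17) yields $c'\Lambda^n\le\gamma^N(n+1)^\ell$. Since $\gamma^2<\Lambda$, this is false for all large $N$. □

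## 4 Concluding Remarks

Over a pair of convex bodies, the volume of $G(T^\varepsilon)$ obeys a sharp bound that depends only on $N$, ε and the volumes of the two bodies. As $\varepsilon\downarrow0$, the optimal transport map has the largest enlargement among all maximal monotone operators.

In dimension one, convexity is unnecessary. For measurable $A,B\subset\mathbb R$ of finite positive measure, the maps $x\mapsto|A\cap(-\infty,x]|$ and $v\mapsto|B\cap(-\infty,v]|$ are nondecreasing and nonexpansive. They therefore preserve δ-monotonicity. They also send Lebesgue measure on $A\times B$ to Lebesgue measure on $[0,|A|]\times[0,|B|]$, where Theorem 2.5 applies.

Two questions about nonconvex sets remain open here. We do not know the smallest dimension in which (1) fails for them. Nor do we know whether, for fixed $N\ge2$, it holds for all measurable sets with some larger constant. By Theorem 3.5, the extra factor would have to grow at least exponentially with $N$.

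## References

[Alb93] G. Alberti. Rank one property for derivatives of functions with bounded variation. *Proceedings of the Royal Society of Edinburgh A*, 123:239–274, 1993.

[AA99] G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift*, 230:259–316, 1999.

[Asp67] E. Asplund. Averaged norms. *Israel Journal of Mathematics*, 5:227–233, 1967.

[BBY11] J.M. Borwein, R. Burachik, and L. Yao. Monotone operators without enlargements. arXiv:1110.3102, 2011.

[Bre91] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44:375–417, 1991.

[BIS97] R.S. Burachik, A.N. Iusem, and B.F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Analysis*, 5:159–180, 1997.

[BSS99] R.S. Burachik, C.A. Sagastizábal, and B.F. Svaiter. ε-Enlargements of maximal monotone operators: theory and applications. In M. Fukushima and L. Qi, editors, *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 25–43. Kluwer, 1999.

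[CPT23] G. Carlier, P. Pegon, and L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calculus of Variations and Partial Differential Equations*, 62:116, 2023.

[CLXX26] S. Chen, Y. Li, D. Xi, and Z.-F. Xu. The many-body Blaschke–Santaló type inequality via optimal transport. arXiv:2606.30579, 2026.

[CRLVP20] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. arXiv:2006.08172, 2020.

[Gan94] W. Gangbo. An elementary proof of the polar factorization of vector-valued functions. *Archive for Rational Mechanics and Analysis*, 128:381–399, 1994.

[GM13] N. Ghoussoub and A. Moameni. A self-dual polar factorization for vector fields. *Communications on Pure and Applied Mathematics*, 66:905–933, 2013.

[KMW10] Y.-H. Kim, R.J. McCann, and M. Warren. Pseudo-Riemannian geometry calibrates optimal transportation. *Mathematical Research Letters*, 17:1183–1197, 2010.

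[MS23] H. Malamut and M. Sylvestre. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. arXiv:2306.06940, 2023.

[McC97] R.J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128:153–179, 1997.

[Sch14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[Sva03] B.F. Svaiter. Fixed points in the family of convex representations of a maximal monotone operator. *Proceedings of the American Mathematical Society*, 131:3851–3859, 2003.

[Wey39] H. Weyl. On the volume of tubes. *American Journal of Mathematics*, 61:461–472, 1939.

[Yan26] J. Yang. Sparsity and microscopic uniqueness in divergence-regularized quadratic optimal transport. arXiv:2612.48914.
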